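# Constant Modulus Algorithm Meets Channel Noise: Sharp SNR Thresholds and Rayleigh Fading Guarantees for the Mean Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—The constant modulus algorithm (CMA) is known to converge globally when the channel is noiseless and has full column rank. We determine how much noise this property tolerates. We study the mean constant modulus cost for independent proper sources of a common negative kurtosis, such as square QAM, in white Gaussian noise. For an arbitrary channel of full column rank, let $\rho$ be the signal-to-noise ratio of its weakest mode. If $\rho\ge1$ (0 dB), the cost has one local minimum per source and no others, up to phase. If $\rho\ge1/2$ (−3 dB), at every local minimum one source is stronger than all the others together. Both thresholds are dimension-free and best possible. For i.i.d. Rayleigh fading with equal powers and at most three sources per antenna, there is no threshold. With probability tending to one as the number of sources grows, and at all noise levels simultaneously, there is exactly one local minimum per source, and it is asymptotically the Wiener receiver.

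**Index Terms**—Constant modulus algorithm, blind signal recovery, channel noise, local minima, Rayleigh fading.

## I. INTRODUCTION

Grant-free access lets devices transmit without being scheduled. The receiver then controls neither the number of colliding signals nor their signal-to-noise ratio (SNR). Feres and Ding [1] proposed to separate such signals with Godard's constant modulus algorithm (CMA) [2], implemented as a Wirtinger Flow (WF). Their guarantee is local and noiseless. They identify noise-induced local minima as a major obstacle, and leave convergence under noise as an open problem.

The classical global theory of CMA rests on two hypotheses. If there is no noise and the channel is invertible, every local minimum of the mean constant modulus (CM) cost recovers one source [3]–[5]. Without invertibility, undesirable minima can occur [6]. The effect of noise has been examined by perturbation and through examples [7], [8].

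A second line of work compares CM and Wiener receivers. Zeng, Tong and Johnson [9] and Schniter and Johnson [10] showed that a sufficiently good Wiener receiver has a CM minimum of similar performance. Sufficiently good initial points converge to it [11]. These results permit noise, but they do not exclude other minima.

A third line concerns random nonconvex landscapes. The closest result is that of Ge and Ma [14] on sums of fourth powers of real Gaussian linear forms. It allows far more components than we do, but covers only local maxima whose value exceeds that of a random point by a constant factor. Kac–Rice methods for related empirical risks are developed in [15], [16].

In this paper we characterize *all* local minima of the mean CM cost under white Gaussian noise. Our contributions are as follows.

- For arbitrary channels of full column rank, we find two exact worst-case thresholds on the SNR of the weakest mode. Down to 0 dB, minima and sources are in one-to-one correspondence. Between 0 dB and −3 dB, a source may lose its minimum, but every minimum is still dominated by one source. Below −3 dB, a minimum may mix arbitrarily many sources with equal weights.
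- For large equal-power Rayleigh channels with at most three sources per antenna, we remove both classical hypotheses. With high probability, the correspondence holds at every SNR, even when sources outnumber antennas.

To our knowledge, these are the first global characterizations of the noisy CM cost with sharp dimension-free thresholds, and the first for overloaded Rayleigh channels. For finite samples we give only a large-sample corollary, without a rate.

Section II presents the model. Section III reduces the problem to an eigenvalue count. Section IV contains the main theorems, and Section V constructs the extremal channels. Section VI concludes.

*Notations:* Transpose and conjugate transpose are $(\cdot)^{\mathsf T}$ and $(\cdot)^{\mathsf H}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Gradients, Hessians and eigenvalues of quadratic forms are taken over the reals. The letters $C,c_0$ denote positive absolute constants that may change between occurrences.

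## II. SYSTEM MODEL

### A. Blind Signal Recovery

A receiver with $M$ antennas observes $L$ sources through
$$x=Hs+n,\qquad H=[h_1\ \cdots\ h_L]\in\mathbb C^{M\times L},\quad H\ne0 .$$
The sources are independent, with
$$\mathbb E s_\ell=\mathbb E s_\ell^2=0,\qquad \mathbb E|s_\ell|^2=1,\qquad \mathbb E|s_\ell|^4-2=\kappa\in[-1,0).$$
The noise $n\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $s$. Let
$$R=HH^{\mathsf H}+\sigma^2I,\qquad G=H^{\mathsf H}R^{-1}H .$$
When $\sigma=0$, demixers and $R^{-1}$ are restricted to the column space of $H$.

A demixer $w$ has combined response $q=H^{\mathsf H}w$ and output power $p=w^{\mathsf H}Rw$. Its total interference to signal ratio is
$$\mathrm{TISR}=\frac{\|q\|^2-\max_\ell|q_\ell|^2}{\max_\ell|q_\ell|^2}.$$
The Wiener receiver of source $\ell$ is $R^{-1}h_\ell$.

### B. The Mean CM Cost

For a constant $R_2>0$, additivity of cumulants gives
$$J(w)=\mathbb E\big(|w^{\mathsf H}x|^2-R_2\big)^2=2\Big(p-\frac{R_2}2\Big)^2+\frac{R_2^2}{2}+\kappa\sum_\ell|q_\ell|^4. \tag{1}$$
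The cost is phase invariant, so we always count points up to phase. The WF-CMA update of [1], applied to the mean cost, is
$$w^{t+1}=w^t-\mu\,\nabla J(w^t)/\|w^t\|^2. \tag{2}$$

## III. STATIONARY POINTS OF THE CM COST

Consider a stationary point $w$ of $J$ with $H^{\mathsf H}w\neq0$. We call it *stable* if the Hessian is positive semidefinite, and a *strict saddle* otherwise. A stable point is *nondegenerate* if the kernel of the Hessian consists only of the phase direction $iw$. It is then a local minimum.

We use the known equivalence [12], [13] between minimizing $J$ and maximizing, on projective space,
$$\Phi(w)=\sum_\ell|h_\ell^{\mathsf H}w|^4\big/(w^{\mathsf H}Rw)^2 .$$

**Lemma 1** (Reduction). *Every local minimum of $J$ is stable. Stable points correspond one-to-one to the critical points of $\Phi$ with $\Phi>0$ and negative semidefinite Hessian, and this correspondence preserves nondegeneracy.*

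*A stationary point with $H^{\mathsf H}w\ne0$ can be multiplied by a positive constant so that*
$$Rw=HDu,\qquad u=H^{\mathsf H}w,\quad d_\ell=|u_\ell|^2,\quad D=\operatorname{diag}(d_\ell). \tag{3}$$
*The point is stable if and only if the form*
$$Q(z)=z^{\mathsf H}Rz-\sum_\ell\Big(2d_\ell|h_\ell^{\mathsf H}z|^2+\operatorname{Re}\big[(\bar u_\ell\, h_\ell^{\mathsf H}z)^2\big]\Big) \tag{4}$$
*has exactly one negative eigenvalue. It is nondegenerate if and only if, in addition, the kernel of $Q$ is one-dimensional. At a stable point, $D^{1/2}GD^{1/2}$ has one eigenvalue equal to $1$, and all its other eigenvalues are at most $1/2$.*

*Proof.* Suppose $H^{\mathsf H}w=0$. If $p\ne R_2/2$, moving $p$ toward $R_2/2$ lowers (1). If $p=R_2/2$, so does a small move that keeps $p$ fixed and makes $q\neq0$. Hence local minima are stable.

Along a ray, $J=(2+\kappa\Phi)p^2-2R_2p+R_2^2$ with $0\le\Phi\le1$. The only nonzero radial stationary point is a nondegenerate radial minimum. Its value $R_2^2(1-1/(2+\kappa\Phi))$ has negative derivative in $\Phi$. This gives the correspondence.

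Put $\chi=2p-R_2$. Stationarity reads $\chi Rw=|\kappa|\sum_\ell|q_\ell|^2q_\ell h_\ell$. Pairing with $w$ shows $\chi>0$, and multiplying $w$ by $\sqrt{|\kappa|/\chi}$ gives (3). Before rescaling, the second derivative of $J$ along $z$ is
$$16(\operatorname{Re}w^{\mathsf H}Rz)^2+4\chi Q(z).$$
By (3), the bilinear form of $Q$ satisfies $Q(w,z)=-2\operatorname{Re}w^{\mathsf H}Rz$. So both $Q$ and the Hessian split over the line $\mathbb Rw$ and the hyperplane $\operatorname{Re}w^{\mathsf H}Rz=0$. On the hyperplane they are positive multiples of each other. On the line the Hessian is positive and $Q$ is negative. This proves both criteria.

Finally, at a stable point $Q(z)+Q(iz)\ge0$ whenever $w^{\mathsf H}Rz=0$. That is, $z^{\mathsf H}HDH^{\mathsf H}z\le\frac12z^{\mathsf H}Rz$ for such $z$. Together with (3), this proves the last claim. ∎

From now on, stable points are rescaled as in (3). In particular,
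$$w^{\mathsf H}Rw=\sum_\ell d_\ell^2=\sigma^2\|w\|^2+\sum_\ell d_\ell . \tag{5}$$

## IV. THEORETICAL CONVERGENCE ANALYSIS

### A. Arbitrary Channels

The first theorem requires no randomness. It therefore covers unequal powers, and convolution matrices of full column rank.

**Theorem 1.** *Let $H$ have full column rank, and let $\rho=\lambda_{\min}(H^{\mathsf H}H)/\sigma^2$.*

*(a) If $\rho\ge1/2$, every stable point, and hence every local minimum, has $\mathrm{TISR}<1$. If $\rho>1/2$, it also satisfies*
$$\mathrm{TISR}\le\frac{9}{8(\rho+1)(2\rho-1)}.$$

*(b) If $\rho\ge1$, there are exactly $L$ stable points. All are nondegenerate local minima, and each source dominates exactly one of them.*

*(c) For every $0<\rho<1/2$ and $L\ge2$, some channel with this $\rho$ has a nondegenerate local minimum with $\mathrm{TISR}=L-1$.*

*(d) For every $0<\rho<1$, some two-source channel with this $\rho$ has only one local minimum.*

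Parts (c) and (d) are proved in Section V. The proof of (a) and (b) has three steps:

1. **Eliminating the channel.** Lemma 2 turns stability into two scalar inequalities for the powers $d_\ell$.
2. **Finding a dominant source.** Lemma 3 bounds the interference by convexity.
3. **Excluding bifurcations.** Lemma 4 shows that no stable point is degenerate at or above 0 dB, so minima can be counted by continuation.

By (3), $w$ lies in the column space of $H$. The form $Q$ splits over this space and its orthogonal complement, where it equals $\sigma^2\|z\|^2$. We can therefore use the coordinates $\zeta=H^{\mathsf H}z$ and the matrix
$$A=G^{-1}=I+\sigma^2(H^{\mathsf H}H)^{-1}.$$
Conjugating $A$ by a diagonal unitary matrix makes $u$ real and nonnegative. For $\zeta=a+ib$ with $a,b$ real, (3) and (4) become
$$Au=Du,\qquad Q=\zeta^{\mathsf H}A\zeta-\sum_\ell d_\ell(3a_\ell^2+b_\ell^2). \tag{6}$$
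Multiplying $A$ and $D$ by the same positive constant changes neither stability nor the TISR. If the condition number of $A$ is less than $c$, we may thus assume
$$I\prec A\prec cI. \tag{7}$$

**Lemma 2** (Power Constraints). *Assume (7) with $c\le3$. At a stable point, after relabeling, $1<d_1<c$ and $d_j<c/3$ for all $j\ge2$. Moreover,*
$$\sum_\ell d_\ell(d_\ell-1)(c-d_\ell)>0, \tag{8}$$
$$\sum_\ell\frac{d_\ell^2(c-d_\ell)}{c-3d_\ell}\le0. \tag{9}$$

**Lemma 3** (Dominance). *Under the conditions of Lemma 2, $\mathrm{TISR}<1$. If $c<3$, then also $\mathrm{TISR}\le 9(c-1)^2/(8c(3-c))$.*

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

**Lemma 4** (Nondegeneracy). *If (7) holds with $c=2$, every stable point is nondegenerate.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1(a), (b).* For $\sigma>0$, the condition number of $A$ is strictly less than $c=1+1/\rho$, so Lemma 3 gives (a). For $\sigma=0$, let $c\downarrow1$.

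For (b), we continue from the uncoupled problem, a device familiar from nonlinear lattices [17]. The matrices $A_\tau=(1-\tau)I+\tau A$, $0\le\tau\le1$, all have condition number less than 2. Consider the pairs consisting of $\tau$ and a critical point of $\|q\|_4^4/(q^{\mathsf H}A_\tau q)^2$ with negative semidefinite Hessian. They form a compact set. By Lemma 4 and the implicit function theorem, this set is a finite covering of $[0,1]$. By Lemma 3, the dominant source is constant along each sheet.

At $\tau=0$, (6) forces all nonzero $d_\ell$ to be equal. By Lemma 3, the stable points are then exactly the $L$ coordinate vectors. ∎

### B. Rayleigh Channels

Theorem 1 says nothing when $L>M$, and its thresholds come from special channels. For typical fading, much more is true.

**Theorem 2.** *Let $H$ have i.i.d. zero-mean circular Gaussian entries, with $L\le3M$. With probability tending to one as $L\to\infty$, uniformly in $M\geq L/3$, the following holds simultaneously for all $\sigma\ge0$. The cost $J$ has exactly $L$ stable points $w_1,\dots,w_L$. All are nondegenerate local minima, and*
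$$\frac{|w_\ell^{\mathsf H}h_\ell|^2}{(w_\ell^{\mathsf H}Rw_\ell)(h_\ell^{\mathsf H}R^{-1}h_\ell)}\ge1-C\frac{\log^2L}{L^2}. \tag{10}$$

The left side of (10) is the squared correlation between the outputs of $w_\ell$ and of the Wiener receiver of source $\ell$. The theorem does not promise a clean output, since the Wiener receiver itself is poor at low SNR or high load.

The proof again has three steps:

1. **Extracting the consequences of stability.** Lemma 5 shows that stability restricts the powers $d_\ell$, apart from $O(\log L)$ exceptions.
2. **Bounding the available energy.** Lemma 6 shows that powers so restricted cannot satisfy (5) by themselves.
3. **Localizing.** The exceptional sources must therefore make up the difference (Lemma 7), and only one of them can be active.

Rescale $H$ and $\sigma$ so that the entries of $H$ have variance $1/M$. Put
$$\alpha=L/M,\qquad g_0=\operatorname{tr}G/L,\qquad \epsilon=\sqrt{(\log L)/L}.$$
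Lemma 8 in Appendix A shows that, with probability tending to one, for all $\sigma\ge0$,
$$\|H\|^2\le8,\qquad \max_\ell\big|\|h_\ell\|^2-1\big|=o(1), \tag{11}$$
$$\frac1{2(1+\sigma^2)}\le\|G\|\le9g_0,\qquad \max_{j,\ell}|(G-g_0I)_{j\ell}|\le C\epsilon g_0. \tag{12}$$
We work on this event. Lemma 1 gives $d_\ell G_{\ell\ell}\le1$ at any stable point, so
$$d_\ell\le2/g_0\le36(1+\sigma^2). \tag{13}$$
For $\theta\in[0,1)$ and $y\in[0,1/3]^L$, define
$$B(\theta,y)=1-\alpha\theta+\frac{1-\theta}{M}\sum_\ell\varphi(y_\ell),\qquad \varphi(y)=\frac{2y}{1-5y/2}.$$

**Lemma 5** (Curvature Constraint). *For each sufficiently small fixed $\delta>0$, with probability tending to one, the following holds for all $\sigma\ge0$ and all stable points. There are a number $r>0$ with $(1+\sigma^2)r\le1/\delta$ and a set $\mathcal E$ of at most $C_\delta\log L$ indices such that*
$$\theta=\frac r{1+r},\qquad y_\ell=\theta d_\ell\,\mathbf 1[\ell\notin\mathcal E]$$
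*satisfy $y_\ell<1/3$ for all $\ell$, and*
$$B(\theta,y)\le\sigma^2r+\delta(1+\sigma^2)r+\delta. \tag{14}$$

*Proof.* See Appendix D. ∎

**Lemma 6** (Uniform Energy Bound). *There are absolute constants $\eta>0$ and $\theta_1\in(1/3,2/5)$ such that, with probability tending to one,*
$$\sum_\ell\frac{y_\ell-\theta}{1-\theta}\,|h_\ell^{\mathsf H}w|^2\le B(\theta,y)-\eta \tag{15}$$
*for all unit vectors $w$, all $y\in[0,1/3]^L$ and all $\theta\in[0,\theta_1]$.*

*Proof.* See Appendix E. ∎

**Lemma 7** (Localization). *With probability tending to one, for all $\sigma\geq0$, every stable point satisfies $g_0\sum_\ell d_\ell\le C\log L$.*

*Proof.* Apply Lemma 5 with a small absolute constant $\delta\le\min(1,\eta/10)$. We claim that
$$w^{\mathsf H}Rw\le C\sum_{\ell\in\mathcal E}d_\ell^2. \tag{16}$$

Suppose first that $\theta>\theta_1$. Then $d_\ell<1/(3\theta_1)<1$ outside $\mathcal E$. By (5),
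$$\sum_{\ell\notin\mathcal E}d_\ell^2\le\frac1{3\theta_1}\sum_\ell d_\ell\le\frac{w^{\mathsf H}Rw}{3\theta_1},$$
and (16) follows from (5).

Now suppose $\theta\le\theta_1$, and put $W=r\sum_{\ell\in\mathcal E}d_\ell^2/\|w\|^2$. Since $r=\theta/(1-\theta)$, equation (5) becomes
$$\sigma^2r=\sum_\ell\frac{y_\ell-\theta}{1-\theta}\,\frac{|h_\ell^{\mathsf H}w|^2}{\|w\|^2}+W. \tag{17}$$
The coefficients in this sum are at most $1/3$, so $\sigma^2r\le8/3+W$. Also $r\le1$, so $(1+\sigma^2)r\le4+W$. Inserting (15) and (14) into (17) gives $\eta\le\delta(5+W)+W$, whence $W\ge\eta/4$. Therefore
$$w^{\mathsf H}Rw\le8(1+\sigma^2)\|w\|^2\le\frac{32}{\eta\delta}\sum_{\ell\in\mathcal E}d_\ell^2 .$$
This proves (16).

Finally, $\sum_\ell d_\ell\le\|G\|\,w^{\mathsf H}Rw$. By (12), (13) and (16), this is at most $C|\mathcal E|/g_0$. ∎

*Proof of Theorem 2.* Let $b_\ell=R^{-1/2}h_\ell/\sqrt{g_0}$. These vectors have Gram matrix $\Gamma=G/g_0$, with $\|\Gamma\|\le9$, and the entries of $\Gamma-I$ are $O(\epsilon)$.

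Take a stable point and put $v=\sqrt{g_0}\,u$. By (3),
$$v_\ell=\sum_j\Gamma_{\ell j}|v_j|^2v_j .$$
By (13) and Lemma 7, $\sum_j|v_j|^3\le C\log L$. Hence $v_\ell(1-|v_\ell|^2)=O(\epsilon\log L)$, and each $|v_\ell|$ is either $O(\epsilon\log L)$ or $1+o(1)$.

At least one coordinate is of the second kind, because $\|v\|\le9\|v\|\max_j|v_j|^2$. If two were, $D^{1/2}GD^{1/2}$ would have a $2\times2$ principal submatrix equal to $I+o(1)$, contradicting Lemma 1. So there is exactly one such coordinate, say $\ell$.

By (3), $R^{1/2}w$ is proportional to $\sum_j|v_j|^2v_jb_j$. The terms with $j\ne\ell$ sum to a vector of norm at most $3\|v\|\max_{j\ne\ell}|v_j|^2=o(1)$. Thus $R^{1/2}w$ makes an angle $o(1)$ with the complex line through $b_\ell$.

It remains to study $\Phi$ near each such line. In terms of the unit vector $\omega\propto R^{1/2}w$,
$$\Phi/g_0^2=|b_\ell^{\mathsf H}\omega|^4+\sum_{j\ne\ell}|b_j^{\mathsf H}\omega|^4 .$$
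Consider the projective ball of radius $r_0$ around $b_\ell$, with $r_0$ a small absolute constant. The first term is $\|b_\ell\|^4$ times the fourth power of the cosine of the distance from the center. Its Hessian on the ball is at most $-2I$. Since $\|\Gamma\|\le9$, the second term has gradient and Hessian bounded by
$$C\max_{j\ne\ell}|b_j^{\mathsf H}\omega|^2\le C(r_0+\epsilon)^2 .$$
So $\Phi/g_0^2$ has Hessian at most $-I$ on the ball, and gradient $O(\epsilon^2)$ at the center. It therefore has exactly one critical point in the ball. This point is a nondegenerate maximum at distance $O(\epsilon^2)$ from the center, which gives (10). The $L$ balls are disjoint, and Lemma 1 completes the proof. ∎

### C. Convergence of WF-CMA

Let $\Omega=\{w:J(w)<R_2^2/2\}$. By (1), every demixer with $H^{\mathsf H}w\neq0$ enters $\Omega$ when scaled to output power $R_2/2$.

**Corollary 1.** *Fix $H$ and $\sigma$ for which the conclusion of Theorem 1(b) or of Theorem 2 holds.*

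*(a) For every sufficiently small $\mu>0$ and almost every $w^0\in\Omega$, iteration (2) converges to one of the $L$ local minima.*

*(b) Fix $J_0<R_2^2/2$ larger than the value of $J$ at all these minima, and let $x_1,x_2,\dots$ be i.i.d. snapshots. Almost surely, for all large $K$, the batch cost $K^{-1}\sum_{k\le K}(|w^{\mathsf H}x_k|^2-R_2)^2$ has exactly $L$ local minima in $\{J<J_0\}$. They converge to those of $J$.*

*Proof.* (a) The closure of $\Omega$ is compact and excludes zero. For small $\mu$, the update has an invertible Jacobian on $\Omega$ and satisfies
$$J(w^t)-J(w^{t+1})\ge\tfrac12\|\nabla J(w^t)\|\,\|w^{t+1}-w^t\|.$$
In particular, it maps $\Omega$ into itself. For an analytic cost, a bounded sequence converges if it satisfies this inequality and moves only when the cost decreases [20]. The limit is stationary and has $H^{\mathsf H}w\ne0$.

For a $C^1$ self-map with invertible Jacobian, the initial points that converge to fixed points with an expanding eigenvalue form a null set [21]. This excludes the strict saddles.

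(b) By the law of large numbers, the batch cost converges to $J$ in $C^2$ on compact sets. Every limit point of its local minima in $\{J<J_0\}$ is thus a stable point of $J$. Near each stable point, and modulo phase, the batch cost is eventually strongly convex with exactly one minimizer. ∎

## V. EXTREMAL CHANNELS

Every positive definite matrix with condition number less than $1+1/\rho$ occurs, up to a scalar, as the matrix $A$ of a channel with the given $\rho$. Indeed, scale its largest eigenvalue to $1+1/\rho$ and take $H=\sigma(A-I)^{-1/2}$.

### A. A Fully Mixed Minimum Below −3 dB

Choose $3<c<1+1/\rho$. Let $\mathbf 1$ be the all-ones vector, and take
$$A=cI-(c-1)\mathbf 1\mathbf 1^{\mathsf T}/L .$$
Then $u=\mathbf 1$ solves (6) with $D=I$. For $\zeta\perp\mathbf 1$ we have $Q\ge(c-3)\|\zeta\|^2$. So $u$ is a nondegenerate minimum with $\mathrm{TISR}=L-1$. This proves Theorem 1(c).

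### B. A Lost Source Below 0 dB

For a unit vector $q\in\mathbb C^2$, put $X=|q_1|^2-|q_2|^2$ and $Y+iZ=2\bar q_1q_2$. Then $X^2+Y^2+Z^2=1$. Choose $A$ so that
$$q^{\mathsf H}Aq=1+aX-bY,\qquad a=r/\sqrt3,\quad b=r\sqrt{2/3}.$$
Its condition number is $(1+r)/(1-r)$. Since $\rho<1$, we can take $r>1/3$. Now
$$\Phi=\frac{1+X^2}{2(1+aX-bY)^2}.$$
Rotating $(Y,Z)$ shows that every local maximum lies on the half circle $X=\cos\tau$, $Y=\sin\tau$, $Z=0$, with $0\le\tau\le\pi$. There, $d\Phi/d\tau$ has the sign of $aY+2bX-XY$.

Let $X_0=1/\sqrt3$ and $Y_0=\sqrt{2/3}$. For $0<\tau<\pi/2$, the Cauchy–Schwarz inequality gives
$$\frac aX+\frac{2b}Y=3r\Big(\frac{X_0^3}X+\frac{Y_0^3}Y\Big)\ge\frac{3r}{X_0X+Y_0Y}>1 .$$
So the derivative is positive on $[0,\pi/2]$, the endpoints being immediate. On $(\pi/2,\pi)$ it has the sign of $1+a/|X|-2b/Y$, which decreases strictly from $+\infty$ to $-\infty$. Hence $\Phi$ has a single local maximum. This proves Theorem 1(d).

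## VI. CONCLUSION

For the mean CM cost, noise does limited damage. On every channel of full column rank, minima and sources correspond one-to-one down to a weakest-mode SNR of 0 dB, and every minimum has a dominant source down to −3 dB. Neither threshold can be lowered. On large equal-power Rayleigh channels with $L\le3M$, the correspondence holds with high probability at every SNR.

We do not claim that the load 3 is optimal. The critical load, Rayleigh fading with unequal powers, and the sample size needed in Corollary 1(b) are left for future work.

## APPENDIX A: TECHNICAL LEMMAS

We use three standard facts.

- An $M\times3M$ matrix with i.i.d. $\mathcal{CN}(0,1/M)$ entries has norm tending to $1+\sqrt3$ in probability [23].
- A real function of $H$ that is 1-Lipschitz in $\|\cdot\|_F$ exceeds its median by $t$ with probability at most $e^{-c_0Mt^2}$.
- A real 1-Lipschitz function of a Haar unitary $L\times L$ matrix deviates from its mean by $t$ with probability at most $2e^{-c_0Lt^2}$ [22].

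**Lemma 8.** *With probability tending to one, (11) and (12) hold for all $\sigma\ge0$.*

*Proof.* The first fact and chi-square tail bounds give (11), since $(1+\sqrt3)^2<8$.

Write $H^{\mathsf H}H=V\operatorname{diag}(\lambda_k)V^{\mathsf H}$, with $\lambda_1\ge\dots\ge\lambda_L$ and $V$ Haar distributed. Then $G=V\operatorname{diag}(f(\lambda_k))V^{\mathsf H}$, where $f(\lambda)=\lambda/(\lambda+\sigma^2)$ and $f(0)=0$.

The lower bound on $\|G\|$ follows from $\lambda_1\ge1/2$. Since $f(\lambda)\ge f(\lambda_1)\lambda/\lambda_1$ on $[0,\lambda_1]$, (11) gives $g_0\ge\|G\|/9$.

Each partial sum $\sum_{k\le m}(V_{jk}\bar V_{\ell k}-\mathbf 1[j=\ell]/L)$ has mean zero and is 2-Lipschitz in $V$. A union bound shows that all $L^3$ of them are $O(\epsilon)$. Since $f(\lambda_k)$ is nonnegative and nonincreasing in $k$, summation by parts bounds every entry of $G-g_0I$ by $C\epsilon\|G\|$. The event used does not depend on $\sigma$. ∎

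## APPENDIX B: PROOF OF LEMMAS 2 AND 3

*Lemma 2.* Substituting $Au=Du$ into $u^{\mathsf T}(A-I)(cI-A)u>0$ gives (8). Hence some $d_\ell$, say $d_1$, lies in $(1,c)$, and $3d_1>c$. If also $3d_j\ge c$ for some $j\ge2$, then $Q$ would be negative definite on the real span of coordinates $1$ and $j$. Thus $d_j<c/3$ for all $j\ge2$.

Put $g=(cI-A)u=(cI-D)u$ and $\beta=u^{\mathsf T}g>0$. For real $a$, the Cauchy–Schwarz inequality for $cI-A$ gives $a^{\mathsf T}(cI-A)a\ge(g^{\mathsf T}a)^2/\beta$. Consequently,
$$Q(a)\le a^{\mathsf T}\big(\Lambda-gg^{\mathsf T}/\beta\big)a,\qquad \Lambda=cI-3D .$$
The matrix on the right has at most one negative eigenvalue, by stability. It has at least one, because $\Lambda$ does. So its determinant
$$\det\Lambda\cdot\big(1-g^{\mathsf T}\Lambda^{-1}g/\beta\big)$$
is nonpositive. Since $\det\Lambda<0$, we get $g^{\mathsf T}\Lambda^{-1}g-\beta\le0$. This difference is twice the sum in (9). ∎

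*Lemma 3.* Write $m=\mathrm{TISR}=\sum_{j\ge2}d_j/d_1$, and assume $m>0$. By (8) and $d_j<c/3$,
$$m\Big(1-\frac c3\Big)\frac{2c}3\le(d_1-1)(c-d_1)\le\frac{(c-1)^2}4 .$$
This is the second claim.

For the first claim, apply Lemma 2 with $c=3$. Write $d_1=1+\delta$ and $d_j=1-e_j$, where $0<\delta<2$ and $0<e_j\le1$. On $(0,1]$, the function $X(e)=e(2+e)$ is convex and increasing, while $Y(e)=2/e-1-e$ is convex and decreasing. Let $\bar e$ be the average of the $e_j$ with weights $d_j$. Jensen's inequality turns (8) and (9) into
$$mX(\bar e)\le\delta(2-\delta),\qquad mY(\bar e)\le\frac{(1+\delta)(2-\delta)}{\delta}.$$
At $e_0=\delta/(1+\delta)$ we have
$$X(e_0)=\frac{\delta(2+3\delta)}{(1+\delta)^2},\qquad Y(e_0)=\frac{2+3\delta}{\delta(1+\delta)}.$$
Use the first inequality if $\bar e\ge e_0$, and the second otherwise. In both cases,
$$m\le\frac{(2-\delta)(1+\delta)^2}{2+3\delta}=1-\frac{\delta^3}{2+3\delta}<1. \qquad ∎$$

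## APPENDIX C: PROOF OF LEMMA 4

Apply Lemma 2 with $c=2$. Write $d_1=1+\delta$ and $d_j=1-e_j$, where $0<\delta<1$ and $1/3<e_j\le1$. With $P(x)=x-x^3$, inequality (8) becomes
$$\sum_{j\ge2}P(e_j)<P(\delta). \tag{18}$$
The function $P$ increases on $[0,1/\sqrt3]$ and decreases on $[1/\sqrt3,1]$.

*Step 1: every $e_j$ exceeds $1/\sqrt3$.* Suppose $e=e_j\le1/\sqrt3$. Then (18) gives $\delta>e$. The function $(1+x)^2(1-x)/(3x+1)$ decreases on $(0,1)$, because
$$\frac2{1+x}<3\le\frac1{1-x}+\frac3{3x+1}.$$
So (9) implies
$$\frac{(1-e)^2(1+e)}{3e-1}\le\frac{(1+\delta)^2(1-\delta)}{3\delta+1}<\frac{(1+e)^2(1-e)}{3e+1}.$$
This simplifies to $3e^2>1$, a contradiction.

*Step 2: a lower bound for $Q$.* Now put $g=(A-I)u=(D-I)u$ and $\beta=u^{\mathsf T}g>0$. The Cauchy–Schwarz inequality for $A-I$ gives
$$Q(a+ib)\ge a^{\mathsf T}Na+b^{\mathsf T}(I-D)b,$$
where $N=\Lambda+gg^{\mathsf T}/\beta$ and $\Lambda=I-3D$. The second form has $L-1$ positive eigenvalues. It suffices to show the same for $N$, since $Q$ then has $2L-2$ positive eigenvalues and a negative one.

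This is immediate if $d_j<1/3$ for all $j\ge2$. Otherwise, relabel so that $e=e_2\in(1/\sqrt3,2/3]$. By (18), $\delta<e$. Since $P'\ge-1/3$ on $[0,2/3]$,
$$\sum_{j\ge3}P(e_j)<P(\delta)-P(e)\le\min\Big\{\frac{e-\delta}3,\ \frac2{3\sqrt3}-\frac{10}{27}\Big\}. \tag{19}$$
The last constant is less than $0.015$. Step 1 gives $P(e_j)=d_je_j(1+e_j)\ge0.9\,d_j$, so $d_j<1/60$ for $j\ge3$.

*Step 3: the determinant.* By the last bound, $N\succeq\Lambda$ has at most two negative eigenvalues. It is therefore enough to prove $\det N<0$. If $d_2=1/3$, then
$$\det N=\frac{g_2^2}\beta\prod_{\ell\ne2}\Lambda_{\ell\ell}<0 .$$
If $d_2>1/3$, then $\det\Lambda>0$, and $\det N$ has the sign of
$$\tfrac12\big(\beta+g^{\mathsf T}\Lambda^{-1}g\big)=\sum_\ell\frac{d_\ell^2(1-d_\ell)}{1-3d_\ell}. \tag{20}$$
Let $S(x)=x(1+x)^2/(2+3x)$. The term $\ell=1$ of (20) equals $S(\delta)$. The term $\ell=2$ equals $-e(1-e)^2/(2-3e)$, which is less than $-S(e)$ because $3e^2>1$. Each term $j\ge3$ is at most $P(e_j)$.

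The ratio $S(x)/x$ is increasing and at least $1/2$, so $S'\ge1/2$. By (19), the sum (20) is less than $-(e-\delta)/2+(e-\delta)/3<0$. ∎

## APPENDIX D: PROOF OF LEMMA 5

We prove a Marchenko–Pastur relation [18] that holds uniformly over all weights. Uniformity is needed because the powers $d_\ell$ depend on $H$.

Identify $\mathbb C^M$ with $\mathbb R^{2M}$. Let $U_\ell\in\mathbb R^{2M\times2}$ have columns $h_\ell$ and $ih_\ell$. The matrix of $Q/(1+\sigma^2)$ has the form
$$\mathcal Q=eI+\sum_\ell U_\ell T_\ell U_\ell^{\mathsf T},\qquad e=\frac{\sigma^2}{1+\sigma^2}. \tag{21}$$
Here $T_\ell$ is real symmetric, with eigenvalues $(1-3d_\ell)/(1+\sigma^2)$ and $(1-d_\ell)/(1+\sigma^2)$. By (13), $\|T_\ell\|\le108$. When $\sigma=0$, extending $Q$ to all of $\mathbb C^M$ adds only zero eigenvalues.

*Step 1: a uniform resolvent estimate.* For now, let $e\in[0,1]$ and the $T_\ell$ be deterministic, with $\|T_\ell\|\le108$. Define
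$$\mathcal R=(\mathcal Q+(\delta-i\delta^6)I)^{-1},\qquad m=\frac{\operatorname{tr}\mathcal R}{2M},\qquad F_\ell=U_\ell^{\mathsf T}\mathcal RU_\ell,$$
$$\Delta_\ell=(I+mT_\ell)F_\ell-mI .$$
Let $\mathcal R_\ell$ be the resolvent with term $\ell$ removed, and $K_\ell=U_\ell^{\mathsf T}\mathcal R_\ell U_\ell$. The resolvent identity gives $F_\ell=K_\ell-K_\ell T_\ell F_\ell$, so
$$\Delta_\ell=(mI-K_\ell)(T_\ell F_\ell-I).$$

Given the other columns, $K_\ell$ has mean $(\operatorname{tr}\mathcal R_\ell/2M)I$. Its off-diagonal mean vanishes because $\mathcal R_\ell$ is symmetric and multiplication by $i$ is antisymmetric. Its entries are Gaussian quadratic forms of variance at most $C_\delta/M$. Also, $\mathcal R-\mathcal R_\ell$ has rank at most two, so the normalized traces differ by at most $C_\delta/M$. Hence
$$\mathbb E\sum_\ell\|\Delta_\ell\|_F^2\,\mathbf 1[\|H\|\le3]\le C_\delta. \tag{22}$$

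On the convex set $\|H\|\le3$, the matrix $\mathcal R$ and the family $(F_\ell)$ are $C_\delta$-Lipschitz functions of $H$ in Frobenius norm. The scalar $m$ is $C_\delta/\sqrt M$-Lipschitz. Since $L\le3M$, the function $\Psi=(\sum_\ell\|\Delta_\ell\|_F^2)^{1/2}$ is $C_\delta$-Lipschitz there. Extend it by composing with the projection onto this set. By (22) the extension has median at most $C_\delta$, and so
$$\Pr(\Psi>C_\delta+t)\le e^{-Mt^2/C_\delta}.$$

The parameters $(e,T_1,\dots,T_L)$ have a $1/L$-net, in the maximum norm, of size at most $(CL)^{3L+1}$. The function $\Psi$ is $C_\delta\sqrt L$-Lipschitz in these parameters. A union bound with $t$ a large multiple of $\sqrt{\log L}$ shows that, with probability tending to one,
$$\sum_\ell\|\Delta_\ell\|_F^2\le C_\delta\log L\quad\text{for all parameters simultaneously.} \tag{23}$$

*Step 2: using stability.* Now take the parameters of a stable point. Then $\mathcal Q$ has exactly one negative eigenvalue, with unit eigenvector $v$. Let $\Pi$ equal $(\mathcal Q+\delta I)^{-1}$ on $v^\perp$ and zero on $v$. Put $r'=\operatorname{tr}\Pi/(2M)$. Since $\|\mathcal Q\|\le C$, we have $c_0\le r'\le1/\delta$.

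The difference $\mathcal R-\Pi$ is a matrix of norm at most $\delta^4$, plus a multiple of $vv^{\mathsf T}$ of norm at most $\delta^{-6}$. Let $\mathcal E$ consist of the indices with
$$\|\Delta_\ell\|_F>\delta^3\quad\text{or}\quad\|U_\ell^{\mathsf T}v\|^2>\delta^{10}.$$
By (23) and $\sum_\ell\|U_\ell^{\mathsf T}v\|^2\le8$, we have $|\mathcal E|\le C_\delta\log L$. For $\ell\notin\mathcal E$ and large $L$,
$$(I+r'T_\ell)\,U_\ell^{\mathsf T}\Pi U_\ell=r'I+O(\delta^3),$$
with an absolute implied constant.

Evaluate this on a unit eigenvector of $T_\ell$ with eigenvalue $\tau$. Let $\pi\in[0,8/\delta]$ be the value of the form $U_\ell^{\mathsf T}\Pi U_\ell$ on that vector. Then $(1+r'\tau)\pi=r'(1+O(\delta^3))$. Therefore
$$1+r'\tau>0,\qquad \pi=\frac{r'}{1+r'\tau}+O(\delta^2). \tag{24}$$
Set $r=r'/(1+\sigma^2)$. The two values of $1+r'\tau$ are $(1-3y_\ell)/(1-\theta)$ and $(1-y_\ell)/(1-\theta)$. Thus $y_\ell<1/3$.

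*Step 3: the trace identity.* By (24), for $\ell\notin\mathcal E$,
$$\tfrac12\operatorname{tr}\big(T_\ell U_\ell^{\mathsf T}\Pi U_\ell\big)=\theta-\frac{1-\theta}2\Big(\frac{3y_\ell}{1-3y_\ell}+\frac{y_\ell}{1-y_\ell}\Big)+O(\delta^2).$$
Convexity of $1/x$, with weights $3/4$ and $1/4$, bounds the right side by $\theta-(1-\theta)\varphi(y_\ell)+O(\delta^2)$.

Insert this into $\operatorname{tr}[\Pi(\mathcal Q+\delta I)]=2M-1$ and divide by $2M$. The indices in $\mathcal E$ contribute $o(1)$. We obtain
$$B(\theta,y)\le(e+\delta)r'+O(\delta^2)+o(1).$$
Since $er'=\sigma^2r$, this gives (14) for small $\delta$ and large $L$. ∎

## APPENDIX E: PROOF OF LEMMA 6

We average over a spherical cap. This is a form of the PAC-Bayesian method used for random quadratic forms in [19].

*Step 1: an explicit integral.* For $0\le\theta<2/5$, define
$$\beta=\frac1{1-5\theta/2},\qquad \gamma=\frac1{3\beta},\qquad \lambda=\frac{5\beta}2,\qquad b=(1-\theta)\sqrt{2(1-\gamma)},$$
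$$\psi(Z)=\lambda\sup_{0\le y<2/5}\big[(y-\theta)(Z-\gamma)-(1-\gamma)(1-\theta)^2\varphi(y)\big].$$
Maximizing over $y$, and using $\lambda\theta=\beta-1$, gives
$$\psi(Z)=-(\beta-1)(Z-\gamma)+\beta\Big(\sqrt{(Z-\gamma)_+}-b\Big)_+^2 .$$
Let $Z$ be a standard exponential variable. Substituting $\xi=\sqrt{Z-\gamma}$ on $Z>\gamma+b^2$ yields
$$\mathbb E e^{\psi(Z)}=\frac{e^{(\beta-1)\gamma}}{\beta}\Big(1+\frac{e^{-\beta\gamma-\beta b^2}}{2\beta b^2}\Big).$$
We have $1-\theta=(3\beta+2)/(5\beta)$, so $\beta(1-\theta)^2\ge1$ for $\beta\ge1$. Hence $\beta b^2\ge4/3$. As $\frac38e^{-5/3}<0.071$,
$$\log\mathbb E e^{\psi(Z)}\le\tfrac13(1-1/\beta)-\log\beta+0.071. \tag{25}$$

*Step 2: a numerical margin.* Define
$$S(\alpha,\theta)=\lambda(1-\gamma)(1-\theta)(1-\alpha\theta)+\log\gamma-\alpha\log\mathbb Ee^{\psi(Z)}.$$
Let $0\le\theta\le1/3$, so that $1\le\beta\le6$. Since $(3\beta-1)(3\beta+2)\ge9\beta^2$,
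$$S(0,\theta)=\frac{(3\beta-1)(3\beta+2)}{6\beta}-\log(3\beta)\ge\frac{3\beta}2-\log(3\beta)>0.4 .$$
Next, use $1-3\theta=(6-\beta)/(5\beta)$, inequality (25), and $\log\beta\ge1-1/\beta$. They give
$$S(3,\theta)\ge0.3(6-\beta)+\log\beta-\log3-0.213>0.18 .$$
The last step holds because $0.3(6-\beta)+\log\beta$ is concave and is at least $1.5$ at $\beta=1$ and $\beta=6$.

The function $S$ is affine in $\alpha$ and continuous in $\theta$. So there is $\theta_1\in(1/3,2/5)$ with $S\ge0.1$ on $[0,3]\times[0,\theta_1]$.

*Step 3: averaging over a cap.* Fix $\theta\le\theta_1$, and let $v$ be uniform on the unit sphere of $\mathbb C^M$. For each $v$, the variables $Z_\ell=M|h_\ell^{\mathsf H}v|^2$ are independent standard exponentials. By Markov's inequality, with probability at least $1-e^{-\sqrt M}$ over $H$,
$$\log\mathbb E_v\exp\sum_\ell\psi(Z_\ell)\le L\log\mathbb Ee^{\psi(Z)}+\sqrt M. \tag{26}$$

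On this event, take any unit vector $w$ and any $y\in[0,1/3]^L$. The variable $1-|v^{\mathsf H}w|^2$ has distribution function $t^{M-1}$. So the cap $|v^{\mathsf H}w|^2\ge1-\gamma$ has measure $\gamma^{M-1}$, and
$$\mathbb E[vv^{\mathsf H}\mid\text{cap}]=(1-\gamma)ww^{\mathsf H}+\frac\gamma MI .$$
By (11), uniformly in $\ell$ and $w$,
$$\mathbb E[Z_\ell-\gamma\mid\text{cap}]=(1-\gamma)M|h_\ell^{\mathsf H}w|^2+o(1).$$
Restrict the integral in (26) to the cap, bound $\psi(Z_\ell)$ below by choosing $y=y_\ell$, and apply Jensen's inequality. The left side of (26) is then at least
$$M\log\gamma+\lambda(1-\gamma)\Big[M\sum_\ell(y_\ell-\theta)|h_\ell^{\mathsf H}w|^2-(1-\theta)^2\sum_\ell\varphi(y_\ell)\Big]-o(M).$$
Rearranging,
$$\sum_\ell\frac{y_\ell-\theta}{1-\theta}|h_\ell^{\mathsf H}w|^2\le B(\theta,y)-\frac{S(\alpha,\theta)}{\lambda(1-\gamma)(1-\theta)}+o(1).$$
By Step 2, the subtracted term is bounded below by a positive absolute constant. By (11) and $\varphi(y_\ell)\le4$, both sides of (15) are $C$-Lipschitz in $\theta$. A union bound over a fixed finite grid in $[0,\theta_1]$ completes the proof. ∎
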